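\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\RAT}{\mathit{RAT}}
\newcommand{\OMN}{\mathit{OMN}}
\newcommand{\play}{\mathrm{play}}

\title{How Much Logical Omniscience Does the\\ Perfectly Transparent Equilibrium Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Perfectly Transparent Equilibrium (PTE) is what remains of a game after repeatedly removing the strategy profiles that are not individually rational. Fourny characterized it by full-support Kripke models with necessary rationality, necessary knowledge of strategies, and level-$k$ logical omniscience for every $k$. We ask which single level $k$ is enough for all finite games of given dimensions.

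For two players without ties we find the exact answer. It depends only on the size $m\ge2$ of the smaller strategy set, is given by an explicit formula, and grows as $m+\sqrt{2m}+\frac12\log_2m+O(1)$. For a fixed number $n\ge2$ of players with $m$ strategies each and no ties, it is $m^{n-1}+\Theta(m^{(n-1)^2/n})$. When ties are allowed, we determine it up to a factor that depends only on $n$.

We also give a precise form to Fourny's conjectured impossibility triangle, and prove that form for finite games without ties.
\end{abstract}

\section{Introduction: perfect prediction and depth of reasoning}

Nash equilibrium lets a player change strategy while the others stay put. Players who predict each other perfectly cannot reason in this way, since any other choice would also have been predicted. \citet{Hofstadter1983} and \citet{Dupuy2000} proposed accounts of rationality for such players. \citet{Fourny2017} turned them into a solution concept for games in normal form without ties, the Perfectly Transparent Equilibrium (PTE), and later extended it to games with imperfect information \citep{Fourny2019}.

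The work closest to ours is \citet{Fourny2018}. Its main theorem says that a profile is a PTE if and only if, \emph{for every} $k\ge2$, it is played in a full-support Kripke model under necessary rationality, necessary knowledge of strategies and level-$k$ logical omniscience. The level $k$ counts the nested counterfactual deviations that the players can reason through. The same paper conjectures that these levels cannot be traded for full logical omniscience. \citet{Halpern2013} had characterized a weaker notion of transparency, and had observed that counterfactual belief in one's own rationality is very restrictive.

Fourny's theorem does not say how much logical omniscience is needed. The question matters, because the cognitive cost of the PTE is one of the objections raised against it \citep{Istrate2020}. Depth of reasoning has been studied for the elimination of dominated strategies \citep{Alon2021,Apt2023}, where each round removes an entire strategy. The PTE removes individual profiles, and we know of no earlier bound better than the immediate one, the number of profiles minus one.

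We replace the infinitely many levels in Fourny's theorem by a single one, which for two players without ties is the least possible (Theorem~\ref{thm-two}). For $100\times100$ games, where the immediate bound is $9999$, level $117$ always characterizes the PTE and level $116$ does not. Giving one of the two players more strategies does not change this number. We then treat more players (Theorem~\ref{thm-many}), ties (Theorem~\ref{thm-ties}) and the conjecture (Theorem~\ref{thm-triangle}).

Section~\ref{sec-background} recalls the PTE and Section~\ref{sec-kripke} its Kripke semantics. Section~\ref{sec-main} states the theorems, develops the lemmas and then proves the theorems. Section~\ref{sec-conclusion} concludes.

\section{Background: games in normal form and the PTE}
\label{sec-background}

\subsection{Games in normal form}

\begin{definition}[Game, format]
A game $\Gamma$ has players $1,\dots,n$ with $n\ge2$, finite strategy sets $\Sigma_i$ of sizes $m_1\ge\dots\ge m_n\ge2$, and payoffs $u_i:\Sigma\to\mathbb{R}$ on the set of profiles $\Sigma=\prod_i\Sigma_i$. Its \emph{format} is $(m_1,\dots,m_n)$. It has \emph{no ties} if every $u_i$ is injective.
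\end{definition}

All strategies are pure. We write $M_i=\prod_{j\ne i}m_j$ for the number of profiles that use a given strategy of player $i$, so that $M_1\le\dots\le M_n$. With two players, the strategies of player 1 are rows and those of player 2 are columns.

\subsection{Preemption and the Perfectly Transparent Equilibrium}

For $S\subseteq\Sigma$, let $\pi_i(S)=\{s_i:s\in S\}$. We call these strategies \emph{live} in $S$.

\begin{definition}[Round of elimination, PTE, depth]
Let $\Phi(\emptyset)=\emptyset$ and, for nonempty $S\subseteq\Sigma$,
\[
v_i(S)=\max_{a\in\pi_i(S)}\ \min_{s\in S,\ s_i=a}u_i(s),
\qquad
\Phi(S)=\{s\in S:u_i(s)\ge v_i(S)\text{ for all }i\}.
\]
Put $\cS_k=\Phi^k(\Sigma)$ and $\cS_\infty=\bigcap_k\cS_k$. A \emph{PTE} is an element of $\cS_\infty$. The \emph{depth} $\delta(\Gamma)$ is the least $k\ge0$ with $\cS_k=\cS_\infty$.
\end{definition}

For games without ties this is the PTE of \citet{Fourny2017}, and there is at most one. We keep the same definition for games with ties, which may have several.

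\section{Kripke framework and modal logic}
\label{sec-kripke}

The framework is that of \citet{Fourny2018}. It combines non-normal worlds \citep{Kripke1965}, impossible worlds \citep{Rantala1982} and closest-state counterfactuals \citep{Lewis1973}.

\subsection{Frames and truth}

\begin{definition}[Kripke frame]
A frame for $\Gamma$ consists of:
\begin{itemize}[nosep]
\item sets $\Xi\subseteq\Lambda\subseteq\Omega$ of normal worlds, logically possible worlds and all worlds;
\item a map $\sigma:\Omega\to\Sigma$ giving the profile played in each world;
\item an epistemic equivalence relation $\mathcal{K}_i$ on $\Omega$ for each player;
\item for each $w\in\Omega$, player $i$ and $a\in\Sigma_i$, a closest world $f(w,i,a)$ in which $i$ plays $a$, equal to $w$ when $a=\sigma_i(w)$.
\end{itemize}
A world $w'$ is \emph{logically accessible} from $w$ if $w'\in\Lambda$ or $w\notin\Xi$. A \emph{deviation} at $w$ is a pair $(i,a)$ with $a\ne\sigma_i(w)$, and it \emph{leads to} $f(w,i,a)$.
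\end{definition}

Outside $\Lambda$, truth values are stipulated. At $w\in\Lambda$ the Boolean connectives are classical, and:
\begin{itemize}
\item $\play(s)$ holds if $\sigma(w)=s$.
\item $K(\sigma)$ holds if $\sigma$ is constant on the $\mathcal{K}_i$-class of $w$ for every $i$.
\item $\RAT$ holds if $u_i(\sigma(w))\ge u_i(\sigma(f(w,i,a)))$ for every deviation $(i,a)$ that leads to a logically accessible world.
\item $\Box A$ holds if $w\in\Xi$ and $A$ holds throughout $\Lambda$.
\item $\OMN^1$ holds if $w\notin\Xi$. For $k\ge2$, $\OMN^k$ holds if $w\in\Xi$, every deviation at $w$ leads to a world satisfying $\OMN^{k-1}$, and some world of $\Lambda$ with profile $\sigma(w)$ satisfies $\OMN^{k-1}$.
\end{itemize}
Given a frame $\cM$ with such a truth assignment, let
\[
X_0(\cM)=\Sigma,\qquad X_k(\cM)=\{\sigma(w):w\in\Lambda,\ w\models\OMN^k\}\quad(k\ge1).
\]
We call $\cM$ a \emph{Kripke structure} if it follows Fourny's rule that, within a level, possible worlds are closer than impossible ones:
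\begin{enumerate}[label=(C)]
\item If $k\ge2$, $w\in\Lambda$ satisfies $\OMN^k$, and $(i,a)$ is a deviation at $w$ with $a\in\pi_i(X_{k-1}(\cM))$, then $f(w,i,a)\in\Lambda$.
\end{enumerate}
Fourny also requires $f$ and logical accessibility to be compatible with the relations $\mathcal{K}_i$. Our results hold with or without these requirements. We never use them, and they hold trivially in the structures that we build, where $\mathcal{K}_i$ is equality.

\subsection{Full support}

\begin{definition}[Level-$k$ full support]
A structure $\cM$ has level-$0$ full support if $\RAT\wedge K(\sigma)$ holds in all its worlds and every profile is played in some world of $\Lambda$. For $k\ge1$, it has level-$k$ full support if it has level-$(k-1)$ full support and $X_k(\cN)\subseteq X_k(\cM)$ for every structure $\cN$ for $\Gamma$ with level-$(k-1)$ full support.
\end{definition}

\begin{definition}[Decisive level]
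A profile $s$ is \emph{supported at level} $k\ge2$ if there are a structure with level-$k$ full support and a world $w\in\Lambda$ such that
\begin{equation}\label{eq-formula}
w\models\play(s)\wedge\Box\RAT\wedge\Box K(\sigma)\wedge\OMN^k.
\end{equation}
For $k=1$ the two boxes are omitted. Level $k$ is \emph{decisive} for $\Gamma$ if the profiles supported at level $k$ are exactly the PTEs of $\Gamma$.
\end{definition}

Asking for full support at all levels, as Fourny does, gives the same notion (Lemma~\ref{lem-levels}).

\section{Characterization of the PTE at a single level}
\label{sec-main}

\subsection{Theorems and characterization}

List the positive integers in order, writing each power of two twice:
\[
(e_1,e_2,\dots)=(1,1,2,2,3,4,4,5,6,7,8,8,9,\dots).
\]
Define
\[
N_g=2+e_1+\dots+e_{g-1}\quad(g\ge1),\qquad\gamma(m)=\max\{g:N_g\le m\}\quad(m\ge2).
\]
The sequence $N_g$ begins $2,3,4,6,8,11,15,19,24,30$.

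\begin{theorem}[Two players]\label{thm-two}
Let $m_1\ge m_2=m\ge2$ and $k\ge2$. These two statements are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $k\ge m+\gamma(m)$.
\item In every game of format $(m_1,m_2)$ without ties, a profile $s$ is a PTE if and only if some Kripke structure with level-$k$ full support has a world $w\in\Lambda$ satisfying \eqref{eq-formula}.
\end{enumerate}
Moreover, $\gamma(m)=\sqrt{2m}+\frac12\log_2m+O(1)$.
\end{theorem}

Thus $m+\gamma(m)$ levels of logical omniscience always suffice, and one level fewer does not. Some values are:
\[
\begin{array}{c|ccccccccccc}
m&2&3&4&5&6&7&8&9&10&11&100\\\hline
m+\gamma(m)&3&5&7&8&10&11&13&14&15&17&117
\end{array}
\]

For any format, let $\kappa(m_1,\dots,m_n)$ be the least level that is decisive for all games of that format without ties. By Lemma~\ref{lem-levels}, all higher levels are then decisive too.

\begin{theorem}[Any number of players]\label{thm-many}
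For every format,
\[
M_1\le\kappa(m_1,\dots,m_n)\le M_1+\min\{M_1-1,\ 4M_1^{1-1/n}\}.
\]
If all players have $m\ge4^n$ strategies, then also $\kappa\ge M_1+4^{-(n-1)^2}M_1^{1-1/n}$. Hence, for fixed $n$ and $m\to\infty$,
\[
\kappa(m,\dots,m)=m^{n-1}+\Theta\bigl(m^{(n-1)^2/n}\bigr).
\]
\end{theorem}

The characterization survives ties, but the level is then governed by the largest of the $M_i$ instead of the smallest.

\begin{theorem}[Ties]\label{thm-ties}
Every level $k\ge2(M_1+\dots+M_n)$ is decisive for every game of format $(m_1,\dots,m_n)$, with or without ties. For some game of this format with ties, no level below $2M_n-1$ is decisive.
\end{theorem}

Finally, \citet{Fourny2018} conjectured that no ``useful'' model combines epistemic omniscience, necessary rationality and full logical omniscience. The conjecture is informal. That paper describes full logical omniscience as the property that arbitrary deviations stay in normal worlds, and part (a) below rules this out. Part (b) covers a more permissive reading, in which all possible worlds are normal and a deviation is impossible only when its strategy is played in no possible world.

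\begin{theorem}[Impossibility triangle]\label{thm-triangle}
Let $\Gamma$ be a finite game without ties, and consider a structure in which $\Box\RAT\wedge\Box K(\sigma)$ holds at some normal world.
\begin{enumerate}[label=(\alph*)]
\item From every normal world, some finite chain of deviations leaves $\Xi$.
\item Suppose that $\Lambda=\Xi$, and that $f(w,i,a)\in\Lambda$ whenever $w\in\Lambda$ and $a\in\pi_i(\sigma(\Lambda))$. Then the same profile is played throughout $\Lambda$. Every profile of $\Gamma$ arises in this way from some such structure.
\end{enumerate}
\end{theorem}

So there is no model under the first reading, and under the second the models exclude no outcome.

\subsection{Canonical Kripke structure}

Our first lemma is essentially Theorems 1 and 2 of \citet{Fourny2018}. We prove it because we need it with ties and with full support only up to level $k$. The structure below is Fourny's canonical structure, with starred worlds added so that every profile is played in $\Lambda$.

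\begin{definition}[Canonical structure]
The structure $\cC$ has worlds $\Sigma\times\{*,0,1,2,\dots\}$, with $\sigma(s,k)=s$ and each $\mathcal{K}_i$ the equality relation. The possible worlds are all $(s,*)$, and all $(s,k)$ with $k\ge1$ and $s\in\cS_k$. They are normal unless $k=1$.

A deviation $(i,a)$ at $(s,k)$ with $k\ge1$ leads to a world $(t,k-1)$ with $t_i=a$. If $a$ is live in $\cS_{k-1}$, then $t$ is chosen to minimize $u_i$ over $\{t\in\cS_{k-1}:t_i=a\}$. A deviation $(i,a)$ at $(s,0)$ or $(s,*)$ leads to a world $(t,0)$ with $t_i=a$.

At an impossible world $(s,k)$, we make $\RAT$, $K(\sigma)$, $\play(s)$ and their conjunctions true, and we make $\OMN^j$ true exactly when $j=k$.
\end{definition}

\begin{lemma}[Levels are rounds]\label{lem-levels}
In any game, with or without ties, the profiles supported at level $k\ge1$ are those of $\cS_k$, and $\cC$ has full support at all levels. In particular, level $k$ is decisive for $\Gamma$ if and only if $k\ge\delta(\Gamma)$.
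\end{lemma}

\begin{proof}
First, every structure with $\RAT$ throughout $\Lambda$ satisfies
\begin{equation}\label{eq-sound}
X_k\subseteq\Phi(X_{k-1})\qquad(k\ge1).
\end{equation}
Indeed, let $w\in\Lambda$ satisfy $\OMN^k$ and let $s=\sigma(w)$. Then $s\in X_{k-1}$. For each $a\in\pi_i(X_{k-1})$ we need some $t\in X_{k-1}$ with $t_i=a$ and $u_i(t)\le u_i(s)$. If $a=s_i$, take $t=s$. Otherwise take $t=\sigma(f(w,i,a))$. The world $f(w,i,a)$ is accessible and $t\in X_{k-1}$: for $k=1$ because $w$ is non-normal, and for $k\ge2$ by (C) and the definition of $\OMN^k$. Rationality gives $u_i(t)\le u_i(s)$.

Next, a world $(s,k)$ of $\cC$ satisfies $\OMN^j$ exactly when $k=j$. This is clear for impossible worlds and for $j=1$. For $j\ge2$ it follows by induction, since every world has a deviation and $\cS_j\subseteq\cS_{j-1}$. Hence $X_k(\cC)=\cS_k$ for all $k$, and (C) holds. A starred world has no accessible deviation. At any other possible world $(s,k)$, an accessible deviation of player $i$ pays at most $v_i(\cS_{k-1})\le u_i(s)$. So $\cC$ has level-$0$ full support.

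We claim that a structure with level-$0$ full support has level-$k$ full support if and only if $X_j=\cS_j$ for all $j\le k$. This is trivial for $k=0$. Assume it for $k-1$. By \eqref{eq-sound}, every $\cN$ with level-$(k-1)$ full support has $X_k(\cN)\subseteq\cS_k$. The structure $\cC$ is such an $\cN$ and attains equality. The claim for $k$ follows.

Consequently, a profile supported at level $k$ lies in $\cS_k$. Conversely, each $s\in\cS_k$ is supported by the world $(s,k)$ of $\cC$.
\end{proof}

\subsection{Properties of the elimination without ties}

\begin{lemma}[One round]\label{lem-round}
In a game without ties, let $S\subseteq\Sigma$ and let $i$ be a player. All but at most one of the strategies in $\pi_i(S)$ occur in $S\setminus\Phi(S)$. Hence $\Phi(S)=S$ if and only if $|S|\le1$.
\end{lemma}

\begin{proof}
The worst payoffs in $S$ of the live strategies of $i$ are distinct, and all but the largest are below $v_i(S)$. If $|S|\ge2$, some player has two live strategies, so a profile is removed. Sets of size at most one are clearly fixed.
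\end{proof}

\begin{lemma}[The first $M_1$ rounds]\label{lem-first}
In a game without ties, $|\cS_{M_1}|\le M_1$.
\end{lemma}

\begin{proof}
Suppose that player 1 has $\alpha\ge1$ live strategies in $\cS_{M_1}$. Initially they occur in $\alpha M_1$ profiles. By Lemma~\ref{lem-round}, each of the first $M_1$ rounds removes at least $\alpha-1$ of these. At most $M_1$ remain.
\end{proof}

\begin{lemma}[Size of a slowly eliminated set]\label{lem-size}
In a two-player game without ties, let $S\subseteq\Sigma$ and $g\ge1$. If $|\Phi^{g-1}(S)|\ge2$, then $|S|\ge N_g$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq-rec}
N_{p+d}\le2N_p+d(d-2)\qquad(p,d\ge1).
\end{equation}
The sequence $(e_j)$ contains $1$ twice, each larger odd number once, and each even number $2x$ as often as it contains $x$. So we can select from it a term $1$, the $d-1$ further terms $1,3,\dots,2d-3$, and the $p-1$ terms $2e_1,\dots,2e_{p-1}$. These $p+d-1$ terms add up to at least the sum of the first $p+d-1$ terms. That is, $N_{p+d}-2\le1+(d-1)^2+2(N_p-2)$, which is \eqref{eq-rec}.

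We now use induction on $g$, the case $g=1$ being trivial. Let $g\ge2$, and write $R_t=\Phi^t(S)$ and $A_t=\pi_1(R_t)$.

Suppose that $|A_{g-1}|\ge g$. Then each of the first $g-1$ rounds removes at least $g-1$ profiles, and at least $g$ remain. As $e_j\le j$,
\[
|S|\ge g+(g-1)^2\ge2+\tfrac12g(g-1)\ge N_g.
\]

Otherwise, let $d\in\{1,\dots,g-1\}$ be least with $|A_d|\le d$. Then $|A_{d-1}|\ge d$, by minimality if $d>1$ and because $S\ne\emptyset$ if $d=1$. Choose a set $A$ of exactly $d$ rows with $A_d\subseteq A\subseteq A_{d-1}$, and let $B=\pi_2(R_d)$. The rows of $A$ and the columns of $B$ are live in $R_0,\dots,R_{d-1}$, and $R_d\subseteq A\times B$. By Lemma~\ref{lem-round}, $S$ has at least $|R_d|+d(d-1)$ profiles in the rows of $A$, and at least $|R_d|+d(|B|-1)$ in the columns of $B$. At most $d|B|$ profiles are counted twice. With the induction hypothesis for $R_d$ and \eqref{eq-rec}, we get
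\[
|S|\ge2|R_d|+d(d-2)\ge2N_{g-d}+d(d-2)\ge N_g.\qedhere
\]
\end{proof}

\subsection{Elimination schedules}

To build deep games, we first prescribe the profiles removed in each round and then find payoffs. The rounds are listed backwards, so $F_1$ is removed last.

\begin{definition}[Schedule]
A schedule of length $T$ consists of disjoint nonempty sets of profiles $F_1,\dots,F_T$, the \emph{layers}, and profiles $z^1,\dots,z^T$, the \emph{pivots}. With $U_j=F_1\cup\dots\cup F_j$ and $U_0=\emptyset$, we require for all $j$ and all players $i$:
\begin{enumerate}[label=(S\arabic*),nosep]
\item $z^j\notin F_j$;
\item $\pi_i(U_j)=\pi_i(F_j)\cup\{z^j_i\}$;
\item if $j\ge2$ and $z^j_i\notin\pi_i(F_j)$, then $z^j_i\ne z^{j-1}_i$.
\end{enumerate}
\end{definition}

\begin{lemma}[Realization of a schedule]\label{lem-real}
If $\Sigma$ contains a schedule of length $T$ with $z^T\in U_T$, then some game on $\Sigma$ without ties has depth $T$.
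\end{lemma}

\begin{proof}
Adding $\Sigma\setminus U_T$ to $F_T$ preserves (S1)--(S3), so we may assume that $U_T=\Sigma$.

Fix a player $i$. For each $j$ we choose a \emph{witness} $p^j$ with $p^j_i=z^j_i$. We take it in $F_j$ if possible. If not, (S2) gives $z^j_i\in\pi_i(U_{j-1})$, so $j\ge2$. Then (S3), and (S2) for $j-1$, allow us to take it in $F_{j-1}$. The witnesses are distinct: the only possible coincidence is $p^j=p^{j-1}\in F_{j-1}$, and (S3) excludes it.

Set $u_i(p^j)=-j$. For every other $s\in F_j$, choose
\[
u_i(s)\in(-j-1,-j)\ \text{ if }s_i\ne z^j_i,\qquad u_i(s)\in(-j,-j+1)\ \text{ if }s_i=z^j_i,
\]
with all values distinct. Every $s\in F_j$ then satisfies
\begin{equation}\label{eq-pay}
u_i(s)\ge-j-1,\qquad\text{and}\qquad u_i(s)<-j\iff s_i\ne z^j_i.
\end{equation}
The only case to check is $s=p^{j+1}\in F_j$, where $u_i(s)=-j-1$ and $s_i=z^{j+1}_i\ne z^j_i$ by (S3).

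By \eqref{eq-pay}, $u_i\ge-j$ on $U_{j-1}$. In $U_j$, the strategy $z^j_i$ therefore has worst payoff exactly $-j$, attained at $p^j$. By (S2), every other live strategy occurs in $F_j$ and so has a lower worst payoff. Thus $v_i(U_j)=-j$.

Do this for every player. All of $U_{j-1}$ survives the round at $U_j$. Each $s\in F_j$ differs from $z^j$ in some coordinate by (S1), and is removed by \eqref{eq-pay}. Hence $\cS_k=U_{T-k}$ for $0\le k\le T$, and the depth is $T$.
\end{proof}

The next schedule attains the bound of Lemma~\ref{lem-size}.

\begin{lemma}[Staircase schedule]\label{lem-stair}
For every $g\ge3$, there is a two-player schedule of length $g$ in $\{0,1,2,\dots\}^2$ with the following properties:
\begin{enumerate}[label=(\roman*),nosep]
\item $|U_g|=N_g$, $(0,0)\in U_g$, and $U_g$ is symmetric under exchange of the coordinates;
\item $\pi_1(U_g)=\{0,\dots,D-1\}$ for some $D$ with $2D\le N_g$;
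\item every pivot has the form $(x,x)$.
\end{enumerate}
For $g=3$ and $g=5$ we have $z^g=(0,0)$, with $D=2$ and $D=3$ respectively.
\end{lemma}

\begin{proof}
We define one infinite sequence of layers and take its initial segments. It starts with
\[
F_1=\{(0,1),(1,0)\},\qquad F_2=\{(0,0)\},\qquad F_3=\{(1,1)\},
\]
and pivots $(0,0)$, $(1,1)$, $(0,0)$. These satisfy (S1)--(S3). Then, for $q=1,2,4,8,\dots$ in turn, we append a block of $q+1$ layers
\begin{align*}
G_{q,t}={}&\{(x,y):\max(x,y)\le q,\ x+y=q+t+1\}\\
&\cup\{(x,y):q<\max(x,y)\le2q,\ x+y=q+t\}\qquad(t=1,\dots,q+1).
\end{align*}
The pivot of $G_{q,t}$ is $(t,t)$ for $t\le q$, and $(0,0)$ for $t=q+1$. All layers are symmetric, so it is enough to examine rows.

Let $V_q=\{(x,y):\max(x,y)\le q,\ x+y\le q+1\}$. We have $U_3=V_1$, and the layers of block $q$ partition $V_{2q}\setminus V_q$. So all layers are disjoint, and those before block $q$ have union $V_q$, whose rows are $0,\dots,q$.

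For $t\le q$, the first part of $G_{q,t}$ has one profile in each of the rows $t+1,\dots,q$. The second part has one in each of the rows $0,\dots,t-1$ and $q+1,\dots,q+t$. Thus $G_{q,t}$ has $q+t$ profiles and its rows are $\{0,\dots,q+t\}\setminus\{t\}$. The layer $G_{q,q+1}$ has one profile in each of the rows $1,\dots,2q$. This proves (S1) and (S2). Consecutive pivots are distinct and diagonal, which proves (S3).

The sizes of the layers in block $q$ are $q+1,\dots,2q,2q$. So $|F_{j+1}|=e_j$ for all $j\ge1$, and $|U_g|=N_g$. Finally, $2D=N_g$ for $g=3$, and each later layer adds at least two profiles and at most one row.
\end{proof}

We now add $m$ further rounds, matching Lemma~\ref{lem-first}. The argument adapts the embedding of partial Latin squares by \citet{Ryser1951} and \citet{Evans1960}, and uses two classical theorems. A simple graph on $N\ge3$ vertices with minimum degree at least $N/2$ has a Hamiltonian cycle \citep{Dirac1952}. The edges of a bipartite graph of maximum degree at most $\Delta$ can be partitioned into $\Delta$ matchings \citep{Konig1916}.

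\begin{lemma}[Completion to a square]\label{lem-square}
If $g\ge3$ and $m\ge N_g$, there is a schedule of length $g+m$ whose layers partition $\{0,\dots,m-1\}^2$.
\end{lemma}

\begin{proof}
Start from the schedule of Lemma~\ref{lem-stair}. Write $U=U_g$, $N=N_g$ and $z^g=(x_0,x_0)$. We have $2D\le N\le m$.

\emph{Tokens.} For each profile of $U$, create a token labelled by its row. A label occurs at most $D\le N/2$ times. Apply Dirac's theorem to the graph that joins tokens with different labels, and go around the cycle starting at a label other than $x_0$. This lists the labels as $x_1,\dots,x_N$ with $x_c\ne x_{c-1}$ for $1\le c\le N$. Give the $c$-th token colour $c$, and regard it as lying in row $x_c$ and in column $x_c$.

An \emph{item} is a token or a cell of the square outside $U$. We shall colour these cells with $1,\dots,m$ so that each row and each column holds exactly one item of each colour.

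\emph{The corner.} Since $U$ is symmetric, each row and each column of the corner $\{0,\dots,D-1\}^2$ holds exactly $D$ items, tokens included. A corner cell outside $U$ thus shares a row or column with at most $2(D-1)<m$ other items of the corner. So we can colour these cells greedily without repeating a colour in any row or column.

\emph{The first $D$ rows.} Join each of these rows to the $m-D$ colours that it lacks. In this bipartite graph, a colour has degree at most $D\le m-D$. Partition the edges into $m-D$ matchings, indexed by the columns $y=D,\dots,m-1$. Each matching covers all $D$ rows. Give $(x,y)$ the colour that matching $y$ assigns to row $x$. Now each of the first $D$ rows holds every colour once, and each of the $m$ columns holds $D$ distinct colours.

\emph{The other rows.} Each colour is now carried by $D$ items, which lie in distinct columns. So the bipartite graph joining each column to the colours that it lacks is $(m-D)$-regular. Partition it into $m-D$ perfect matchings, and use one to colour each remaining row.

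\emph{The layers.} Let $F_{g+c}$ be the set of cells of colour $c$. For $c\le N$, it meets all rows and columns except row $x_c$ and column $x_c$, which are live in $U$. The pivot $(x_c,x_c)$ then satisfies (S1)--(S3). For $c>N$, it meets all rows and columns, and the pivot $(0,0)\in U$ satisfies (S1)--(S3).
\end{proof}

\subsection{Proof of the main theorems}

By Lemma~\ref{lem-levels}, the first three theorems amount to bounds on the largest depth of a game of the given format.

\begin{proof}[Proof of Theorem~\ref{thm-two}]
Let $\Gamma$ have no ties and depth $m+g$ with $g\ge1$. By Lemma~\ref{lem-round}, $|\Phi^{g-1}(\cS_m)|\ge2$. Since $M_1=m$, Lemmas~\ref{lem-size} and~\ref{lem-first} give $N_g\le|\cS_m|\le m$. So the depth is always at most $m+\gamma(m)$, and (a) implies (b).

For the converse, the $m\times m$ square contains a schedule of length $T=m+\gamma(m)$ with $z^T\in U_T$. For $m=2$ and $m=3$, use Lemma~\ref{lem-stair} with $g=3$ and $g=5$. For $m\ge4$, use Lemma~\ref{lem-square} with $g=\gamma(m)\ge3$. Lemma~\ref{lem-real} gives a game of format $(m_1,m)$ without ties and of depth $T$. So (b) fails when $k<T$.

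For the estimate, let $x$ be a positive integer. Exactly $x+\lfloor\log_2x\rfloor+1$ of the terms $e_j$ are at most $x$, and their sum is $x^2/2+O(x)$. The largest $x$ for which this sum is at most $m-2$ is therefore $\sqrt{2m}+O(1)$. No value occurs more than twice, so $\gamma(m)=x+\log_2x+O(1)$ for this $x$, as claimed.
\end{proof}

For $m=3$, the construction gives the following game, with payoffs replaced by their ranks:
\[
\begin{array}{c|ccc}
&0&1&2\\\hline
0&6,6&8,7&3,4\\
1&7,8&5,5&2,1\\
2&4,3&1,2&0,0
\end{array}
\]
The successive maximin values of both players are $3,5,6,7,8$. Two profiles are still supported at level $4$, although the game has no PTE.

\begin{remark}
Assuming that a PTE exists saves at most one level when $m\ge3$. In the constructed game, player 1 gets $-1,-2,-3$ at $(0,1),(1,0),(0,0)$, and player 2 gets them at $(1,0),(0,1),(0,0)$. Exchange the payoffs $-1$ and $-3$ for both players. The rounds at $U_j$ for $j\ge3$ are unchanged, and the round at $U_2$ leaves $(0,0)$. The new game has a PTE and depth $m+\gamma(m)-1$.
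\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm-many}]
\emph{Upper bound.} After $M_1$ rounds at most $M_1$ profiles remain, so at most $M_1-1$ further rounds remove anything. Moreover, in a set of $N\ge2$ profiles, some player has at least $\max(2,N^{1/n})$ live strategies. By Lemma~\ref{lem-round}, the next round removes at least $N^{1/n}/2$ profiles. By concavity, this lowers $N^{1-1/n}$ by at least $(1-1/n)/2\ge1/4$. So there are at most $4M_1^{1-1/n}$ such rounds.

\emph{First lower bound.} Identify $\Sigma_i$ with the integers modulo $m_i$. The \emph{diagonals}
\[
\{(t,b_2+t,\dots,b_n+t):t=0,\dots,m_1-1\},\qquad(b_2,\dots,b_n)\in\Sigma_2\times\dots\times\Sigma_n,
\]
partition $\Sigma$ into $M_1\ge2$ sets, each of which uses every strategy of every player. List them in any order, each with a pivot outside it. This is a schedule of length $M_1$, and Lemma~\ref{lem-real} applies.

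\emph{Second lower bound.} Let all $m_i$ equal $m\ge4^n$, and put $q=\lfloor m^{1/n}/2\rfloor\ge2$. Define
\[
A_i=\Bigl\{\sum_{l=1}^n\varepsilon_l(2q)^{l-1}:\varepsilon_l\in\{0,\dots,q-1\},\ \varepsilon_i=0\Bigr\},\qquad B=\prod_iA_i.
\]
Each $A_i$ consists of $q^{n-1}$ integers in $[0,m/2)$.

A diagonal meets $B$ at most once. Indeed, if $s,s'\in B$ lie on the same diagonal, the differences $s_i-s'_i$ are congruent modulo $m$ and lie in $(-m/2,m/2)$. So they are all the same integer. An integer has at most one expansion in base $2q$ with digits of absolute value less than $q$. Coordinate $i$ shows that the $i$-th digit is zero, so $s=s'$.

The previous construction, applied to $B$, gives a schedule of length $q^{(n-1)^2}$ with union $B$. Since $|B|=q^{n(n-1)}\le M_1/2$, at least $|B|$ diagonals of $\Sigma$ avoid $B$. For each $b\in B$ in turn, append two layers:
\begin{itemize}[nosep]
\item an unused diagonal avoiding $B$, with a pivot in $B$ that differs from $b$ in every coordinate;
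\item the diagonal through $b$ with $b$ deleted, with pivot $b$.
\end{itemize}
Then append the remaining diagonals, with pivots in $B$. A whole diagonal uses every strategy, and the diagonal through $b$ with $b$ deleted misses only the strategies $b_i$. So (S1)--(S3) hold. The layers partition $\Sigma$, and there are $M_1+q^{(n-1)^2}$ of them. We conclude with Lemma~\ref{lem-real} and $q\ge m^{1/n}/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-ties}]
Let $\Gamma$ have depth $\delta\ge1$ and fix $s\in\cS_{\delta-1}$. For $1\le k\le\delta$, put
\[
\theta_{i,k}=v_i(\cS_{k-1}),\qquad\mu_{i,k}=\min\{u_i(t):t\in\cS_{k-1},\ t_i=s_i\}.
\]
Then $\mu_{i,k}\le\theta_{i,k}\le\mu_{i,l}\le\theta_{i,l}$ for $k<l$. Suppose that $\theta_{i,k}$ takes $r_i$ distinct values, first attained at $k_1<\dots<k_{r_i}$. For $j\le r_i-2$,
\[
\mu_{i,k_j}\le\theta_{i,k_j}<\theta_{i,k_{j+1}}\le\mu_{i,k_{j+2}}.
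\]
Since $\mu_{i,k}$ takes at most $M_i$ values, $r_i\le2M_i$. Each round $k$ with $2\le k\le\delta$ removes a profile that survived round $k-1$, so $\theta_{i,k}>\theta_{i,k-1}$ for some $i$. Hence $\delta\le1+\sum_i(r_i-1)\le2\sum_iM_i$.

For the lower bound, give players $1,\dots,n-1$ constant payoffs. Give player $n$ the payoffs $1,3,\dots,2M_n-1$ on the profiles using one strategy, $2,4,\dots,2M_n$ on those using a second, and $0$ elsewhere. By induction, $\cS_k=\{s:u_n(s)\ge k+1\}$ for $1\le k\le2M_n-1$. The depth is $2M_n-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-triangle}]
By hypothesis, $\RAT$ holds throughout $\Lambda$.

(a) Let player 1 deviate repeatedly. A step between two normal worlds is logically accessible and changes the profile. By rationality and the absence of ties, it strictly lowers $u_1$. Since the game is finite, the chain leaves $\Xi$.

(b) Fix $i$, and let $w$ minimize $u_i\circ\sigma$ on $\Lambda$. If a strategy $a\ne\sigma_i(w)$ of player $i$ were played in $\Lambda$, then $f(w,i,a)$ would lie in $\Lambda$ and pay $i$ strictly more. This contradicts rationality at $w$. So $\sigma$ is constant on $\Lambda$.

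Given any profile $s$, take $\Omega=\Sigma$ with $\sigma$ the identity, $\Lambda=\Xi=\{s\}$, equality for each $\mathcal{K}_i$, and $f(t,i,a)=(a,t_{-i})$. At impossible worlds, make $\RAT$ and $K(\sigma)$ true and every $\OMN^k$ false. Then (C) is vacuous. No deviation at $s$ is accessible, so $s\models\Box\RAT\wedge\Box K(\sigma)$, and the assumptions of (b) hold.
\end{proof}

\section{Conclusion and summary}
\label{sec-conclusion}

In finite games, the PTE is characterized at a single level of logical omniscience that can be read off the format.
\begin{itemize}
\item For two players without ties, the least such level is exactly $m+\gamma(m)$, where $m$ is the size of the smaller strategy set.
\item For a fixed number of players without ties, it is asymptotic to $M_1$ as $M_1$ grows. The order of our error term is attained when the strategy sets have equal size.
\item For a fixed number of players with ties allowed, it is of order $M_n$. For two players, this is the size of the larger strategy set.
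\end{itemize}
In finite games without ties, full logical omniscience cannot take the place of these levels under either reading in Theorem~\ref{thm-triangle}. We have not determined the exact least level for three or more players, or for games with ties.

\begin{thebibliography}{99}

\bibitem[Alon et~al.(2021)]{Alon2021}
Alon N, Rudov K, Yariv L (2021) Dominance solvability in random games. arXiv:2105.10743

\bibitem[Apt and Simon(2023)]{Apt2023}
Apt KR, Simon S (2023) Iterated elimination of weakly dominated strategies in well-founded games. arXiv:2307.07562

\bibitem[Dirac(1952)]{Dirac1952}
Dirac GA (1952) Some theorems on abstract graphs. Proc London Math Soc (3) 2:69--81

\bibitem[Dupuy(2000)]{Dupuy2000}
Dupuy JP (2000) Philosophical foundations of a new concept of equilibrium in the social sciences: projected equilibrium. Philosophical Studies 100:323--345

\bibitem[Evans(1960)]{Evans1960}
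Evans T (1960) Embedding incomplete Latin squares. Amer Math Monthly 67:958--961

\bibitem[Fourny(2017)]{Fourny2017}
Fourny G (2017) Perfect prediction in normal form: superrational thinking extended to non-symmetric games. arXiv:1712.05723

\bibitem[Fourny(2018)]{Fourny2018}
Fourny G (2018) Kripke semantics of the Perfectly Transparent Equilibrium. arXiv:1807.07794

\bibitem[Fourny(2019)]{Fourny2019}
Fourny G (2019) Perfect prediction in Minkowski spacetime: Perfectly Transparent Equilibrium for dynamic games with imperfect information. arXiv:1905.04196

\bibitem[Halpern and Pass(2013)]{Halpern2013}
Halpern JY, Pass R (2013) Game theory with translucent players. arXiv:1308.3778

\bibitem[Hofstadter(1983)]{Hofstadter1983}
Hofstadter DR (1983) Dilemmas for superrational thinkers, leading up to a luring lottery. Scientific American, June 1983; reprinted under this title in Metamagical Themas, Basic Books, 1985

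\bibitem[Istrate(2020)]{Istrate2020}
Istrate G (2020) Game-theoretic models of moral and other-regarding agents. arXiv:2012.09759

\bibitem[K\H{o}nig(1916)]{Konig1916}
K\H{o}nig D (1916) \"Uber Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre. Math Ann 77:453--465

\bibitem[Kripke(1965)]{Kripke1965}
Kripke SA (1965) Semantical analysis of modal logic II: non-normal modal propositional calculi. In: The Theory of Models, North-Holland, pp 206--220

\bibitem[Lewis(1973)]{Lewis1973}
Lewis D (1973) Counterfactuals. Harvard University Press

\bibitem[Rantala(1982)]{Rantala1982}
Rantala V (1982) Impossible worlds semantics and logical omniscience. Acta Philosophica Fennica 35:106--115

\bibitem[Ryser(1951)]{Ryser1951}
Ryser HJ (1951) A combinatorial theorem with an application to Latin rectangles. Proc Amer Math Soc 2:550--552

\end{thebibliography}

\end{document}
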